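# A short proof of the interpolatory $\mathcal H_2$-optimality conditions for linear quadratic-output systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reiter, Gosea, Pontes Duff, and Gugercin showed that an $\mathcal H_2$-optimal reduced model of an asymptotically stable linear quadratic-output system, if its poles are simple, satisfies four families of tangential interpolation conditions. This paper gives a short, self-contained proof. We pair the time-domain error kernels of the optimal model with the kernels of a variable reduced model. The resulting scalar function is holomorphic and has a critical point at the optimum, and its partial derivatives in the poles and residue directions are the four families. The proof applies to every local minimizer among real, asymptotically stable models whose reduced pencil is diagonalizable. For simple poles it also gives the converse: the conditions imply that the squared error is stationary.

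**Key words.** model reduction, $\mathcal H_2$-optimality, quadratic outputs, tangential interpolation, Volterra kernels

## 1. Introduction

Model-order reduction replaces a large dynamical system by a small one with nearly the same input-to-output behavior. When the observed quantity is an energy, a variance, or a quadratic cost, the output is nonlinear even if the dynamics are linear. This leads to *linear quadratic-output* (LQO) systems

$$
\mathcal G:\quad E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+M\big(x(t)\otimes x(t)\big),\qquad x(0)=0, \tag{1.1}
$$

where $E,A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$, and $M\in\mathbb R^{p\times n^2}$. A reduced model of order $r<n$ is a real system of the same form,

$$
\widetilde{\mathcal G}:\quad \widetilde E\dot{\tilde x}(t)=\widetilde A\tilde x(t)+\widetilde Bu(t),\qquad \tilde y(t)=\widetilde C\tilde x(t)+\widetilde M\big(\tilde x(t)\otimes \tilde x(t)\big),\qquad \tilde x(0)=0, \tag{1.2}
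$$

with $\tilde x(t)\in\mathbb R^r$. We adopt the conventions of [10] for both systems. The matrix $E$ is nonsingular. The system is *asymptotically stable*, that is, the eigenvalues of $E^{-1}A$ have negative real parts. The matrix $M$ is *symmetric* in the sense that $M(v\otimes w)=M(w\otimes v)$ for all $v,w$, which can always be arranged without changing the output.

For linear time-invariant (LTI) systems, where $M=0$, an $\mathcal H_2$-optimal reduced model with simple poles interpolates the full model at the mirror images of those poles. This is due to Meier and Luenberger [6] for one input and one output, and to [4, 12] in tangential form. For LQO systems, the $\mathcal H_2$ norm was studied through Volterra kernels in [1], and Gramian-based optimality conditions were derived in [11]. Reiter, Gosea, Pontes Duff, and Gugercin [10, Theorem 3.1] then found the interpolatory conditions, which resemble the multipoint Volterra series conditions for bilinear systems [3]. Their theorem is the subject of this work.

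The proof in [10] has two parts. The first derives a pole-residue formula for the $\mathcal H_2$ inner product from a resolvent bound and two successive contour integrations. The second perturbs each kind of pole or residue parameter separately, expands the error, and reaches a contradiction; the remainder estimates for the poles are deferred to [9]. Another route is to start from the gradients in [11] and diagonalize the underlying Sylvester equations, as Van Dooren, Gallivan, and Absil [12] do for LTI systems. This requires Gramian formulae for the norm, their derivatives, and a conversion back to transfer functions.

The proof given here needs none of these calculations. In the time domain, pairing the error with an exponential is the Laplace transform, so there are no residues to compute. Differentiating once, before poles and residues are introduced, replaces all the perturbation arguments and their remainder estimates. Finally, the pairing is bilinear rather than Hermitian, so stationarity in real directions gives stationarity in complex directions.

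The underlying ideas come from the linear theory. Orthogonality of the optimal error to all first-order variations goes back to [6] and is developed in [4, 7]. Evaluation by pairing with an exponential is the time-domain form of the reproducing property, which is used for scalar functions of one variable in [2, 5]. Differentiating in real matrices first and introducing complex eigenvectors afterward follows [12], while [8] treats complex diagonal models by Wirtinger calculus. The contribution here is to combine these ideas so that the whole LQO theorem is read off from one function, (3.3).

Section 2 fixes the notation and recalls the two standard analytic facts that we use. Section 3 proves the theorem and its converse, and explains why real and complex perturbations must be distinguished. Section 4 concludes.

## 2. Background and preliminaries

### 2.1. Transfer functions and Volterra kernels

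The transfer functions of (1.1) are

$$
G_1(s)=C(sE-A)^{-1}B,\qquad G_2(s_1,s_2)=M\big((s_1E-A)^{-1}B\otimes(s_2E-A)^{-1}B\big).
$$

The symmetry of $M$ and the rule $(P\otimes Q)(R\otimes S)=PR\otimes QS$ give

$$
G_2(s_1,s_2)(\mathbf a\otimes \mathbf b)=G_2(s_2,s_1)(\mathbf b\otimes \mathbf a),\qquad \mathbf a,\mathbf b\in\mathbb C^m. \tag{2.1}
$$

With $X(t)=e^{E^{-1}At}E^{-1}B$, the Volterra kernels $g=(g_1,g_2)$ of (1.1) are

$$
g_1(t)=CX(t),\qquad g_2(t_1,t_2)=M\big(X(t_1)\otimes X(t_2)\big).
$$

The Laplace transform of $X$ is $(sE-A)^{-1}B$. Hence, for arguments in the closed right half-plane,

$$
G_1(s)=\int_0^\infty g_1(t)e^{-st}\,dt,\qquad G_2(s_1,s_2)=\int_0^\infty\!\!\int_0^\infty g_2(t_1,t_2)e^{-s_1t_1-s_2t_2}\,dt_1\,dt_2. \tag{2.2}
$$

Tildes mark the same objects for (1.2). We write the errors as

$$
H_1=G_1-\widetilde G_1,\qquad H_2=G_2-\widetilde G_2,\qquad h=g-\tilde g .
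$$

By linearity, (2.1) and (2.2) hold with $H_1,H_2,h$ in place of $G_1,G_2,g$.

### 2.2. The $\mathcal H_2$ error

The squared $\mathcal H_2$ error is

$$
\|\mathcal G-\widetilde{\mathcal G}\|_{\mathcal H_2}^2=\frac1{2\pi}\int_{\mathbb R}\|H_1(i\omega)\|_F^2\,d\omega+\frac1{(2\pi)^2}\int_{\mathbb R^2}\|H_2(i\omega_1,i\omega_2)\|_F^2\,d\omega_1\,d\omega_2 .
$$

For pairs $f,q$ of square-integrable complex kernels, define the symmetric bilinear form

$$
[f,q]=\int_0^\infty\operatorname{tr}\big(f_1q_1^{\mathsf T}\big)\,dt+\int_0^\infty\!\!\int_0^\infty\operatorname{tr}\big(f_2q_2^{\mathsf T}\big)\,dt_1\,dt_2 ,
$$

without complex conjugation. For real systems, Plancherel's theorem and (2.2) give

$$
\|\mathcal G-\widetilde{\mathcal G}\|_{\mathcal H_2}^2=[g-\tilde g,\,g-\tilde g]. \tag{2.3}
$$

We call $\widetilde{\mathcal G}$ a *local minimizer* if no real, asymptotically stable model (1.2) with sufficiently nearby matrices has a smaller error. Every global minimizer is a local minimizer.

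### 2.3. Poles and residue directions

The pencil $s\widetilde E-\widetilde A$ is *diagonalizable* if there are $V=[v_1,\dots,v_r]$ and $W=[w_1,\dots,w_r]$ in $\mathbb C^{r\times r}$ such that

$$
W^{\mathsf T}\widetilde EV=I_r,\qquad W^{\mathsf T}\widetilde AV=\operatorname{diag}(\tilde\lambda_1,\dots,\tilde\lambda_r).
$$

This holds in particular when the poles are *simple*, that is, when the pencil has $r$ distinct eigenvalues. The *residue directions* are

$$
\tilde{\mathbf b}_k^{\mathsf T}=w_k^{\mathsf T}\widetilde B,\qquad \tilde{\mathbf c}_k=\widetilde Cv_k,\qquad \tilde{\mathbf m}_{j,k}=\widetilde M(v_j\otimes v_k)=\tilde{\mathbf m}_{k,j}. \tag{2.4}
$$

Replacing $(\widetilde E,\widetilde A,\widetilde B,W^{\mathsf T})$ by $(I_r,\widetilde E^{-1}\widetilde A,\widetilde E^{-1}\widetilde B,W^{\mathsf T}\widetilde E)$ preserves the kernels, the poles, the residue directions, and local minimality. In the proofs we therefore take $\widetilde E=I_r$ and $W^{\mathsf T}=V^{-1}$.

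### 2.4. Differentiation under the integral sign

Let $\Theta$ be the set of *complex* order-$r$ quadruples $\theta=(\check A,\check B,\check C,\check M)$ such that $\check M$ is symmetric and the eigenvalues of $\check A$ have negative real parts. As coordinates we use the matrix entries, counting entries of $\check M$ that are tied by symmetry only once. Then $\Theta$ is an open subset of some $\mathbb C^N$, and its real points are the models (1.2) with $\widetilde E=I_r$. Let $g_\theta$ denote the kernels of $\theta$.

The values of $g_\theta$ are entire functions of $\theta$, and they decay exponentially in time, locally uniformly on $\Theta$. Indeed, at a given point choose $\tau>0$ with $\|e^{\check A\tau}\|_2<1/2$. This inequality persists on a bounded neighborhood, on which $\|e^{\check At}\|_2\le\kappa\,2^{-t/\tau}$ for some constant $\kappa$.

We may therefore apply the standard rule for parameter integrals. If a continuous integrand is holomorphic in $\theta$ and is bounded, locally in $\theta$, by a fixed integrable function, then its integral is holomorphic and may be differentiated under the integral sign.

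## 3. Interpolatory $\mathcal H_2$-optimality conditions from a single scalar function

### 3.1. The mixed-multipoint conditions and their proof

For global minimizers with simple poles, the following is [10, Theorem 3.1]. We write $\partial_1H_2$ and $\partial_2H_2$ for the partial derivatives of $H_2$ in its two arguments.

**Theorem 3.1.** *Let $\mathcal G$ and $\widetilde{\mathcal G}$ be real, asymptotically stable LQO systems as in (1.1) and (1.2). Suppose that $\widetilde{\mathcal G}$ has simple poles or, more generally, a diagonalizable pencil, with poles $\tilde\lambda_k$ and residue directions (2.4). If $\widetilde{\mathcal G}$ is a local minimizer of the $\mathcal H_2$ error, then $H_1=G_1-\widetilde G_1$ and $H_2=G_2-\widetilde G_2$ satisfy, for all $j,k=1,\dots,r$,*

$$
H_1(-\tilde\lambda_k)\tilde{\mathbf b}_k=0, \tag{3.1a}
$$

$$
H_2(-\tilde\lambda_j,-\tilde\lambda_k)(\tilde{\mathbf b}_j\otimes\tilde{\mathbf b}_k)=0, \tag{3.1b}
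$$

$$
\begin{aligned}
\tilde{\mathbf c}_k^{\mathsf T}H_1(-\tilde\lambda_k)
&+\sum_{\ell=1}^r\tilde{\mathbf m}_{k,\ell}^{\mathsf T}H_2(-\tilde\lambda_k,-\tilde\lambda_\ell)(I_m\otimes\tilde{\mathbf b}_\ell)\\
&+\sum_{\ell=1}^r\tilde{\mathbf m}_{\ell,k}^{\mathsf T}H_2(-\tilde\lambda_\ell,-\tilde\lambda_k)(\tilde{\mathbf b}_\ell\otimes I_m)=0,
\end{aligned} \tag{3.1c}
$$

$$
\begin{aligned}
\tilde{\mathbf c}_k^{\mathsf T}H_1'(-\tilde\lambda_k)\tilde{\mathbf b}_k
&+\sum_{\ell=1}^r\tilde{\mathbf m}_{k,\ell}^{\mathsf T}\,\partial_1H_2(-\tilde\lambda_k,-\tilde\lambda_\ell)(\tilde{\mathbf b}_k\otimes\tilde{\mathbf b}_\ell)\\
&+\sum_{\ell=1}^r\tilde{\mathbf m}_{\ell,k}^{\mathsf T}\,\partial_2H_2(-\tilde\lambda_\ell,-\tilde\lambda_k)(\tilde{\mathbf b}_\ell\otimes\tilde{\mathbf b}_k)=0.
\end{aligned} \tag{3.1d}
$$

*Proof.* **Step 1: fix the error.** Let $\tilde\theta=(\widetilde A,\widetilde B,\widetilde C,\widetilde M)$. Keeping $h=g-g_{\tilde\theta}$ fixed, define

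$$
J(\theta)=[g-g_\theta,\,g-g_\theta],\qquad F(\theta)=[h,\,g_\theta],\qquad\theta\in\Theta .
$$

By Section 2.4, both functions are holomorphic. For the derivative $\partial$ in any coordinate, the product rule gives

$$
\partial J(\tilde\theta)=-2\,\big[h,\ \partial g_\theta|_{\theta=\tilde\theta}\big]=-2\,\partial F(\tilde\theta). \tag{3.2}
$$

The complex derivative $\partial J(\tilde\theta)$ can be computed with real increments. Along these, $J$ is the squared $\mathcal H_2$ error by (2.3), and it has a local minimum at $\tilde\theta$. Thus every partial derivative in (3.2) is zero, and the complex differential of $F$ vanishes at $\tilde\theta$.

**Step 2: evaluate $F$ on sums of exponentials.** Let $z=(\lambda_k,\mathbf b_k,\mathbf c_k,\mathbf m_{j,k})_{j,k}$ be arbitrary complex data with $\operatorname{Re}\lambda_k<0$ and $\mathbf m_{j,k}=\mathbf m_{k,j}$. Using the fixed basis $v_1,\dots,v_r$, define $\theta(z)\in\Theta$ by

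$$
\check Av_k=\lambda_kv_k,\qquad \check B=\sum_k v_k\mathbf b_k^{\mathsf T},\qquad \check Cv_k=\mathbf c_k,\qquad \check M(v_j\otimes v_k)=\mathbf m_{j,k}.
$$

This map is linear in $z$ and sends the data $\tilde z$ of $\widetilde{\mathcal G}$ to $\tilde\theta$. By Step 1, $\tilde z$ is a critical point of $\Phi(z)=F(\theta(z))$.

Since $e^{\check At}\check B=\sum_ke^{\lambda_kt}v_k\mathbf b_k^{\mathsf T}$, the kernels of $\theta(z)$ are

$$
\sum_k\mathbf c_k\mathbf b_k^{\mathsf T}e^{\lambda_kt}\qquad\text{and}\qquad\sum_{j,k}\mathbf m_{j,k}(\mathbf b_j\otimes\mathbf b_k)^{\mathsf T}e^{\lambda_jt_1+\lambda_kt_2}.
$$

Insert them into $[h,\cdot\,]$ and use $\operatorname{tr}(Y\mathbf b\mathbf c^{\mathsf T})=\mathbf c^{\mathsf T}Y\mathbf b$. The integrals are the Laplace transforms (2.2) of $h$, so

$$
\Phi(z)=\sum_{k=1}^r\mathbf c_k^{\mathsf T}H_1(-\lambda_k)\mathbf b_k+\sum_{j,k=1}^r\mathbf m_{j,k}^{\mathsf T}H_2(-\lambda_j,-\lambda_k)(\mathbf b_j\otimes\mathbf b_k). \tag{3.3}
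$$

**Step 3: read off the derivatives.** The functions $H_1$ and $H_2$ in (3.3) do not depend on $z$. At $\tilde z$, the derivative of $\Phi$ with respect to

- $\mathbf c_k$ is the left side of (3.1a);
- $\mathbf m_{j,k}=\mathbf m_{k,j}$ is the left side of (3.1b) if $j=k$, and twice that if $j\ne k$, by (2.1);
- $\mathbf b_k$ is the left side of (3.1c), since $\mathbf b_k\otimes\mathbf b_\ell=(I_m\otimes\mathbf b_\ell)\mathbf b_k$ and $\mathbf b_\ell\otimes\mathbf b_k=(\mathbf b_\ell\otimes I_m)\mathbf b_k$;
- $\lambda_k$ is the negative of the left side of (3.1d).

In the last two cases, the $(k,k)$ term of (3.3) contributes once to each sum over $\ell$, by the product and chain rules. All these derivatives vanish, which proves (3.1). $\square$

Formula (3.3) also explains the shape of the conditions. Each $\mathbf c_k$ and each $\mathbf m_{j,k}$ occurs in only one of its two sums, so (3.1a) and (3.1b) constrain the two transfer functions separately. The variables $\mathbf b_k$ and $\lambda_k$ occur in both sums, so (3.1c) and (3.1d) mix them. When $M$ and $\widetilde M$ vanish, only the first sum remains, and it gives the LTI conditions of [4, 6, 12].

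### 3.2. Stationarity and the role of real realizations

For simple poles the argument can be reversed. The LTI counterpart of the next statement is in [12].

**Corollary 3.2.** *Let $\mathcal G$ and $\widetilde{\mathcal G}$ be real, asymptotically stable LQO systems, and let $\widetilde{\mathcal G}$ have simple poles. Then (3.1) holds if and only if the gradient of the squared $\mathcal H_2$ error with respect to the reduced matrices vanishes at $\widetilde{\mathcal G}$.*

*Proof.* The error depends on $(\widetilde E,\widetilde A,\widetilde B)$ only through $\widetilde E^{-1}\widetilde A$ and $\widetilde E^{-1}\widetilde B$, so its gradient vanishes exactly when that of $J$ does. The proof of Theorem 3.1 used minimality only to obtain this vanishing, which gives one implication.

Conversely, assume (3.1). By Step 3, $\tilde z$ is a critical point of $\Phi$. The eigenvalues of $\widetilde A$ are simple, so the implicit function theorem gives eigenvalues and an eigenvector basis of $\check A$ that are holomorphic in $\theta$ near $\tilde\theta$, with the basis equal to $V$ at $\tilde\theta$. Let $z(\theta)$ be the resulting poles and residue directions. The calculation in Step 2 is valid in any basis, and (3.3) does not involve the basis, so $F(\theta)=\Phi(z(\theta))$. By the chain rule and (3.2), the gradient of $J$ vanishes at $\tilde\theta$. $\square$

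**Remark 3.3.** Step 1 transfers stationarity from real to complex directions. Minimality does not transfer. Take $G_1(s)=1/(s^2+s+4)$, $M=0$, and $r=1$, so that the best reduced quadratic term is zero. For a reduced pole $-\sigma$ with $\operatorname{Re}\sigma>0$, orthogonal projection of $g_1$ onto $e^{-\sigma t}$ gives the least squared error

$$
\|\mathcal G\|_{\mathcal H_2}^2-2\operatorname{Re}(\sigma)\,|G_1(\sigma)|^2 .
$$

For real $\sigma>0$, the derivative of the subtracted term has the sign of $(1-\sigma)(4+3\sigma)$. The global real minimizer therefore has $\sigma=1$ and $\widetilde G_1(s)=1/(3(s+1))$. For $\sigma=1+i\eta$, however, the subtracted term is $2/(36-3\eta^2+\eta^4)$, which exceeds its value at $\eta=0$ whenever $0<\eta^2<3$. Thus complex models arbitrarily close to the real optimum have smaller error.

The comparison models in [10, Appendix B] are obtained by changing one pole or residue direction by a complex amount, and they are in general not real. For minimization over real models, that argument needs an additional step, such as moving conjugate pairs together. The proof above compares $\widetilde{\mathcal G}$ only with real models.

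## 4. Conclusion

For real, asymptotically stable LQO systems and a diagonalizable reduced pencil, the mixed-multipoint conditions of [10] say that the scalar function (3.3) has a critical point at the poles and residue directions of the reduced model. Their necessity for local $\mathcal H_2$ optimality follows from Plancherel's theorem, one differentiation under the integral sign, and the definition of the Laplace transform. For simple poles they are equivalent to stationarity. Step 1 does not use diagonalizability, so it is a natural starting point for LQO models with higher-order poles, whose LTI counterparts are treated in [13].

## References

[1] P. Benner, P. Goyal, and I. Pontes Duff, *Gramians, energy functionals, and balanced truncation for linear dynamical systems with quadratic outputs*, IEEE Trans. Automat. Control, 67 (2022), pp. 886–893.

[2] T. Dózsa, A. Angino, R. Krause, and M. Voigt, *Norm-optimal model order reduction in reproducing kernel Hilbert spaces*, arXiv:2610.28224, 2026.

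[3] G. Flagg and S. Gugercin, *Multipoint Volterra series interpolation and $\mathcal H_2$ optimal model reduction of bilinear systems*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 549–579.

[4] S. Gugercin, A. C. Antoulas, and C. Beattie, *$\mathcal H_2$ model reduction for large-scale linear dynamical systems*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 609–638.

[5] J. M. Hokanson and C. C. Magruder, *$\mathcal H_2$-optimal model reduction using projected nonlinear least squares*, arXiv:1811.11962, 2018.

[6] L. Meier and D. Luenberger, *Approximation of linear constant systems*, IEEE Trans. Automat. Control, 12 (1967), pp. 585–588.

[7] P. Mlinarić, C. A. Beattie, Z. Drmač, and S. Gugercin, *IRKA is a Riemannian gradient descent method*, arXiv:2311.02031, 2023.

[8] P. Mlinarić, P. Benner, and S. Gugercin, *Interpolatory $\mathcal H_2$-optimality conditions for structured linear time-invariant systems*, arXiv:2310.10618, 2023.

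[9] S. J. Reiter, *Dimension Reduction in Structured Dynamical Systems: Optimal-$\mathcal H_2$ Approximation, Data-Driven Balancing, and Real-Time Monitoring*, Dissertation, Virginia Tech, 2025 (as cited in [10]).

[10] S. Reiter, I. V. Gosea, I. Pontes Duff, and S. Gugercin, *$\mathcal H_2$-optimal model reduction of linear quadratic-output systems by multivariate rational interpolation*, arXiv:2505.03057, 2025.

[11] S. Reiter, I. Pontes Duff, I. V. Gosea, and S. Gugercin, *$\mathcal H_2$ optimal model reduction of linear systems with multiple quadratic outputs*, IEEE Trans. Automat. Control, 71 (2026), pp. 3168–3183; arXiv:2405.05951.

[12] P. Van Dooren, K. A. Gallivan, and P.-A. Absil, *$\mathcal H_2$-optimal model reduction of MIMO systems*, Appl. Math. Lett., 21 (2008), pp. 1267–1273.

[13] P. Van Dooren, K. A. Gallivan, and P.-A. Absil, *$\mathcal H_2$-optimal model reduction with higher-order poles*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2738–2753.
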